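\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\Acc}{\mathrm{Acc}}

\title{Computation forces feature compression: the $\sqrt d$ robustness gap\\ holds for every neural network architecture}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gao et al.\ showed that a linear network fitting the data $x=Az$, with $A$ a $d\times d$ Gaussian matrix and label $z_d$, has only $1/\sqrt d$ of the adversarial robustness of the optimal classifier. We show that no architecture and no efficient training method closes this gap once the other coordinates of $z$ range over a large alphabet. Unconditionally, every network trained by noisy gradient descent, including by adversarial training, is asymptotically no more robust than the best linear classifier. For large alphabets its robust radius is at most the one computed by Gao et al., with the same constant. Yet a two-layer ReLU network of polynomial size attains $(1-\epsilon)$ times the optimal radius. Assuming the hardness of Learning With Errors, the gap persists, up to a factor $d^{\epsilon}$, for every polynomial-time classifier, even one that is given $A$. Both impossibility results are matched by algorithms across the range of alphabet sizes.
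\end{abstract}

\section{Introduction}

Trained neural networks (NN) can be fooled by perturbations far smaller than the distance between classes \cite{szegedy}. Gao et al.\ \cite{gao} proposed to measure this fragility against the optimal classifier. Their main example is $x=Az$, where $A\in\R^{d\times d}$ has independent $\N(0,1)$ entries, $z\in\{\pm1\}^d$, and the label is $z_d$. The optimal classifier tolerates perturbations of order $\sqrt d$. A linear network that fits the labels exactly compresses the input to one direction, and tolerates only $O(1)$. They left open the analysis of general architectures and training methods.

This extension decides what the example explains. If a deeper network or adversarial training \cite{madry} removes the gap, then feature compression is a defect of one model. If nothing removes it, although a small robust network exists, then the cause lies in the limits of learning itself. We prove that the second alternative holds when the alphabet is large.

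We keep the matrix $A$ and write $z=(v,y)$. The label $y\in\{\pm1\}$ is uniform, and $v$ has $N=d-1$ independent coordinates with law
\[
D_q(j)\propto e^{-j^2/2q^2},\qquad j \text{ an odd integer}.
\]
Splitting off the last column of $A=[B,a]$, the input is
\begin{equation}\label{eq:model}
x=Az=Bv+ya .
\end{equation}
The limit $q\to0$ is the model of \cite{gao}. We assume $\ln d\le q\le d^{C_0}$ for a fixed $C_0$, and put $H=\max\{1,d/q^2\}$. The task is noiseless and linearly separable for every $q$. The orders of the achievable robust radii are as follows.

\begin{center}
\begin{tabular}{lccl}
\toprule
Classifier & General $q$ & $q\ge\sqrt d$ & \\
\midrule
Gradient-trained, any architecture & $\sqrt H$ & $1$ & Theorem \ref{thm:gd}\\
Polynomial time, given $A$ (under LWE, up to $d^\epsilon$) & $\min\{H,\sqrt d\}$ & $1$ & Theorem \ref{thm:lwe}\\
Optimal, or best two-layer NN of polynomial size & $\sqrt d$ & $\sqrt d$ & Theorem \ref{thm:net}\\
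\bottomrule
\end{tabular}
\end{center}

The reason is that the optimal classifier owes its robustness to the discreteness of $v$, and gradients do not reveal this discreteness. The network is in effect trained on Gaussian data, where compressing the input to one direction is the best strategy. The same holds for every Lipschitz non-linear generative model (Theorem \ref{thm:general}).

\textbf{Related works} Adversarial examples are known to exist in random networks \cite{daniely,bartlett}, in two-layer networks trained on nearly orthogonal or clustered data \cite{vardi,frei,li}, and in networks trained on data from a proper subspace \cite{melamed}. Rabinovich and Weiss \cite{rw} extend the last result to any architecture with a linear first layer. These results analyze particular initializations or training rules, and do not exclude that another training method is robust. Isoperimetric bounds \cite{fawzi} apply to all classifiers, including the optimal one, so they give no gap.

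Closest to this paper is the proposal of Bubeck, Lee, Price and Razenshteyn \cite{blpr} that fragility is computational. They and Degwekar, Nakkiran and Vaikuntanathan \cite{dnv} construct tasks whose robust classifiers are hard to learn; see also \cite{clwe}. Those tasks are designed for hardness, from hidden moment-matching components, pseudorandom objects, or codes over finite fields. Whether this happens for natural tasks is asked in \cite{blpr}, and \cite{dnv} suggests that it may not. Our task, though stylized, is a plain linear generative model of a kind studied independently as a model of NN fragility. For it we determine the achievable radius, including the limiting robust accuracy curve of gradient training.

Hiding structure behind a random rotation is a standard route to statistical query lower bounds \cite{dks,dkrs}. Those works hide a low-dimensional subspace, whereas here every direction is discrete. The optimal linear classifier for Gaussian classes is from \cite{bhagoji}. The network in Theorem \ref{thm:net} adapts the Fourier construction of Aharonov and Regev \cite{ar}; see also \cite{drs}. Section \ref{sec:lwe} uses continuous LWE \cite{clwe,gvv} and Gaussian rounding \cite{peikert}. A link between lattice problems and decoding $Az$ from random noise, for nearly exponential alphabets, was proposed in \cite{dean}.

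\textbf{Notations} Norms are Euclidean, $\Phi$ is the standard normal distribution function, and $\iota$ is the last standard basis vector of $\R^d$. Limits are as $d\to\infty$, ``w.h.p.'' means with probability tending to $1$, and $r\ll r'$ means $r/r'\to0$. Constants $c,C>0$ may depend on $C_0$ and change from line to line. We put $m=\min\{q^2,\sqrt d\}$, so $e^{-cm}$ is smaller than every inverse power of $d$. The robust accuracy of a classifier $f$ is
\[
\Acc_f(r)=\Pr\big[f(x+\e)=y\text{ for all }\|\e\|\le r\big],
\]
where the probability is over the model, the training and the test point. A constant classifier achieves $1/2$. The law $D_q$ is symmetric and $O(q)$-subgaussian, with variance $(1+o(1))q^2$. We write $\zeta\sim\N(0,q^2I_N)$ for the Gaussian counterpart of $v$.

Let $s_1\le\dots\le s_d$ be the singular values of $A$. Let $\Pi_k$ project onto the right singular vectors of the $k$ smallest; its range is uniformly distributed and independent of the $s_j$. We use $\|A\|\le3\sqrt d$ w.h.p., the bound $\Pr[s_1\le\epsilon/\sqrt d]\le C\epsilon$ \cite{edelman}, and Szarek's theorem \cite{szarek}:
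\begin{equation}\label{eq:szarek}
\Pr\big[ck/\sqrt d\le s_k\le Ck/\sqrt d\big]\ge1-Ce^{-ck^2},\qquad 1\le k\le d/2 .
\end{equation}
These give $\sum_j s_j^{-2}=O_P(d)$, and $\sum_{j>k}s_j^{-2}\le Cd/k$ w.h.p.\ when $k\to\infty$.

\section{Gradient training degrades robustness in every architecture}

We model training by noisy statistical queries \cite{kearns,abbe}. A \emph{gradient learner} adaptively chooses $T$ measurable functions $\phi_t(x,y)\in[-1,1]$. For each it receives $\E_{x,y}\phi_t(x,y)+\sigma g_t$, with independent $g_t\sim\N(0,1)$. It then outputs any Borel classifier. Its computation is unrestricted. We only require $\sigma\le1$ and $T/\sigma\le e^{c_0m}$ for a small constant $c_0$.

Each coordinate of the expected clipped per-example gradient is such a query. The definition therefore covers polynomially many steps of gradient descent with inverse-polynomial gradient noise, for any architecture of polynomial size, any initialization and any optimizer. The loss is arbitrary, and may be the adversarial loss with exact inner maximization.

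Let $R$ be the distance from $a$ to the range of $B$. This is the quantity $R_{d,d}$ of \cite{gao}, and it is distributed as $|\N(0,1)|$. Define
\[
\gamma(r)=\inf\{\|h\|:\ \|a-Bh\|\le r\},\qquad \inf\emptyset=\infty .
\]

\begin{theorem}\label{thm:gd}
Let $f$ be the output of any gradient learner on the task (\ref{eq:model}). The learner may be told $a$ and $BB^T$. Let $r=r(d)\ge0$ be deterministic.
\begin{enumerate}
\item[(i)] We have $\Acc_f(r+48/q)\le\E\,\Phi(\gamma(r)/q)+o(1)$. Some linear or constant classifier has $\Acc(r)\ge\E\,\Phi(\gamma(r)/q)-o(1)$.
\item[(ii)] If $r\gg\sqrt H$, then $\Acc_f(r)\le\frac12+o(1)$. If $r\ll\sqrt H$, then ridge regression is a gradient learner with $\Acc(r)\to1$.
\item[(iii)] If $q\gg\sqrt d$, then $\Acc_f(R+48/q)\le\frac12+o(1)$.
\end{enumerate}
\end{theorem}

\textbf{Remarks 1:} The linear classifier of \cite{gao} is robust at every radius below $R$. Part (iii) says that no gradient-trained network improves this radius, even by a constant factor. The attack follows their direction, plus a vanishing correction, and does not depend on the network.

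\textbf{Remarks 2:} A large alphabet is necessary. For binary $v$, the proof of (ii) with $q$ replaced by $1$ shows that ridge regression is robust on most points at any radius $r\ll\sqrt d$. In the binary model the gap comes from insisting on an exact linear fit.

\begin{proof}
We use Theorem \ref{thm:general}, proved in the next section, and the following lemma.

\begin{lemma}\label{lem:h}
Let $k\to\infty$ with $k\le d/2$. W.h.p.\ there is a vector $h$, efficiently computable from $A$, with $\|h\|^2\le2d/k$ and $\|a-Bh\|\le C\sqrt k$.
\end{lemma}
\begin{proof}
W.h.p.\ $\|\Pi_k\iota\|^2\ge k/2d$. The vector $\Pi_k\iota/\|\Pi_k\iota\|^2$ has the form $(-h,1)$ and norm at most $\sqrt{2d/k}$. Its image under $A$ is $a-Bh$, which has norm at most $s_k\sqrt{2d/k}$. Now apply (\ref{eq:szarek}).
\end{proof}

(i) Replacing $B$ by $BO$, with $O$ an independent Haar orthogonal matrix, changes neither the law of $A$ nor the values of $BB^T$, $R$ and $\gamma$. Condition on $B$ and $a$. Apply Theorem \ref{thm:general} to $G(w,y)=Bw+ya$, which is $3\sqrt d$-Lipschitz w.h.p. On the Gaussian data $B\zeta+ya$, the perturbation $-y(a-Bh)$ produces $B(\zeta+yh)$. From this, $y$ can be guessed with probability at most $\Phi(\|h\|/q)$. This proves the upper bound, and also proves it when $r$ is a function of $(a,BB^T)$.

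For the converse, if $r<R$ use the normal vector to the range of $B$, and if $r\ge\|a\|$ use a constant classifier. If $R<r<\|a\|$, let $h$ attain $\gamma(r)$ and put $w=(a-Bh)/r$. The optimality conditions say that $\|w\|=1$ and that $B^Tw$ is a positive multiple of $h$. Hence $w^Ta-r=w^TBh=\|B^Tw\|\|h\|$. The robustness condition $yw^Tx>r$ becomes $yh^Tv/\|h\|>-\gamma(r)$. The direction of $h$ is uniform and independent of $(\|h\|,v,y)$, so $yh^Tv/(q\|h\|)$ is asymptotically standard normal.

(ii) If $r\gg\sqrt H$, choose $k\le d/2$ with $H\ll k\ll r^2$. Lemma \ref{lem:h} gives $\gamma(r-48/q)\ll q$ w.h.p., and (i) applies.

If $r\ll\sqrt H$, consider the ridge objective $J(w)=\E_{x,y}(w^Tx-y)^2+r^2\|w\|^2$. Passing to subsequences, either $H$ is bounded or $H\to\infty$. In the first case $r\to0$, and the last row of $A^{-1}$ gives $J=r^2/R^2=o_P(1)$. In the second, choose $1+r^2\ll k\ll H$ and $w^T=\iota^T(I-\Pi_k)A^{-1}$. Then $w^Tx-y=-\iota^T\Pi_kz$ has mean square at most $2q^2k/d=o(1)$. Given the singular values, $\|w\|^2$ has mean $d^{-1}\sum_{j>k}s_j^{-2}\le C/k$. Thus $\min J=o_P(1)$.

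Any $w$ with $J(w)=o(1)$ satisfies $yw^Tx>\frac12>r\|w\|$ on all but a vanishing fraction of points. W.h.p.\ $J$ is a quadratic whose Hessian has eigenvalues between two fixed powers of $d$. So polynomially many queries with inverse-polynomial noise find such a $w$.

(iii) We have $\gamma(R)=\|B^+a\|$, where $B^+$ is the pseudoinverse. By interlacing, $\E[\gamma(R)^2\mid B]=\|B^+\|_F^2\le\sum_js_j^{-2}=O_P(d)$. So $\gamma(R)/q\to0$ in probability. Apply the upper bound in (i) with $r=R$.
\end{proof}

\section{Non-linear generative models}

We now let an arbitrary Lipschitz map generate the data. Any generator network whose first layer is a Gaussian matrix has the form below, since that layer absorbs a random rotation.

\begin{theorem}\label{thm:general}
Let $G(\cdot,+1)$ and $G(\cdot,-1)$ be $\Lambda$-Lipschitz maps from $\R^N$ to a Euclidean space, and let $O$ be a Haar orthogonal matrix. Let $\mathrm{Opt}(r)$ be the supremum, over all classifiers, of the robust accuracy on the Gaussian data $G(\zeta,y)$. Then the output $f$ of any gradient learner on the data $x=G(Ov,y)$ satisfies
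\[
\Acc_f\Big(r+\frac{16\Lambda}{q\sqrt d}\Big)\le\mathrm{Opt}(r)+o(1).
\]
The learner may know $G$. The $o(1)$ term is uniform in $G$, $r$ and the learner.
\end{theorem}

\textbf{Remarks:} Every limit on robustness for continuous latent variables thus binds gradient training on the discrete data, however far apart the discrete classes are.

The distribution of $Ov$ is singular, and a query may test exact arithmetic properties such as the value of $\|Ov\|^2$. We must therefore control each sphere separately. Odd squares are $1$ modulo $8$, so for $j\in N+8\Z$,
\begin{equation}\label{eq:shell}
\mathbf 1_j(v):=\mathbf 1\{\|v\|^2=j\}=\frac4\pi\int_{-\pi/8}^{\pi/8}e^{it(\|v\|^2-j)}\,dt .
\end{equation}
Only $j\le4q^2d$ matter, since $\Pr[\|v\|^2>4q^2d]\le e^{-cd}$.

\begin{lemma}\label{lem:gen}
Let $|t|\le\pi/8$ and $\omega=1-2iq^2t$. If $u\in\mathbb C^N$ satisfies $\sum_lu_l^2=0$ and $\max_l|u_l|\le q^{-2}$, then
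\[
\big|\E\exp(u^Tv+it\|v\|^2)-\omega^{-N/2}\big|\le e^{-cm}.
\]
\end{lemma}
\begin{proof}
The expectation equals $\prod_l\psi(u_l)$, where $\psi(u)=\E\exp(uv_1+itv_1^2)$. Poisson summation over the odd integers gives
\[
\psi(u)=\frac{\omega^{-1/2}e^{q^2u^2/2\omega}}{Z}\sum_{k\in\Z}(-1)^k\exp\Big(-\frac{q^2(\pi^2k^2+2\pi iku)}{2\omega}\Big),
\qquad Z=\sum_{k\in\Z}(-1)^ke^{-\pi^2q^2k^2/2}.
\]
Here $Z=1+O(e^{-q^2})$, $|\omega|\ge1$ and $\mathrm{Re}(1/\omega)=|\omega|^{-2}$.

If $|\omega|\le100$, the $k$-th summand has modulus at most $\exp(\pi|k|-cq^2k^2)$. The sum is then $1+O(e^{-cq^2})$. Since $\sum_lu_l^2=0$, the product is $\omega^{-N/2}(1+O(Ne^{-cq^2}))$.

If $|\omega|>100$, use $\sum_ke^{-\alpha k^2}\le1+\sqrt{\pi/\alpha}$ and $|\omega|\le1+\pi q^2/4$ to get
\[
Z|\psi(0)|\le|\omega|^{-1/2}+\sqrt{\frac{2|\omega|}{\pi q^2}}\le\frac1{10}+\frac1{\sqrt2}+o(1).
\]
Also $|\psi(u_l)-\psi(0)|\le\E(e^{|v_1|/q^2}-1)=O(1/q)$. So the product and $\omega^{-N/2}$ both have modulus at most $0.9^N$.
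\end{proof}

\begin{lemma}\label{lem:blind}
For measurable $\phi:\R^N\to[-1,1]$, the function $F(O)=\E_v\phi(Ov)$ satisfies $\E_O|F-\E_OF|\le e^{-cm}$.
\end{lemma}
\begin{proof}
Put $F_j(O)=\E_v[\phi(Ov)\mathbf 1_j(v)]$. Since only polynomially many $j$ matter, it suffices to show $\mathrm{Var}\,F_j\le e^{-cm}$ for each $j$.

Expand $\theta\mapsto\phi(\sqrt j\,\theta)$ in spherical harmonics as $\sum_\ell\phi_\ell$, so that $\sum_\ell\|\phi_\ell\|_{L^2}^2\le1$. Let $v'$ be an independent copy of $v$, and let a hat denote normalization to unit length. The Funk--Hecke formula \cite{atkinson} gives
\[
\mathrm{Var}\,F_j=\sum_{\ell\ge1}\|\phi_\ell\|_{L^2}^2\,\kappa_\ell,\qquad
\kappa_\ell=\E\big[P_\ell(\hat v^T\hat v')\mathbf 1_j(v)\mathbf 1_j(v')\big],
\]
where $P_\ell$ is the Gegenbauer polynomial with $P_\ell(1)=1$. We bound $\kappa_\ell$ using Laplace's formula \cite{atkinson}:
\begin{equation}\label{eq:laplace}
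P_\ell(\hat v^T\hat v')=\E_\nu(b^T\hat v)^\ell,\qquad b=\hat v'+i\nu,
\end{equation}
where $\nu$ is a uniform unit vector orthogonal to $v'$. Let $L=c_1m/\ln d$ for a small constant $c_1$.

Suppose $1\le\ell\le L$. We have $\sum_lb_l^2=0$, so Lemma \ref{lem:gen} applies to $u=\lambda b$ for all complex $|\lambda|\le1/(2q^2)$. The term $\omega^{-N/2}$ does not depend on $\lambda$. Cauchy's estimate for the $\ell$-th derivative at $\lambda=0$ therefore gives
\[
\big|\E_v(b^Tv)^\ell e^{it\|v\|^2}\big|\le\ell!\,(2q^2)^\ell e^{-cm}\le d^{CL}e^{-cm}\le e^{-cm/2}.
\]
Integrate over $t$ as in (\ref{eq:shell}), divide by $j^{\ell/2}\ge1$, and average over $\nu$ and $v'$. This gives $|\kappa_\ell|\le e^{-cm/2}$.

Suppose $\ell>L$. We have $|b^T\hat v|^2=(\hat v^T\hat v')^2+(\hat v^T\nu)^2\le1$. The vector $v$ is $O(q)$-subgaussian, independent of $(v',\nu)$, and has norm at least $q\sqrt d/2$ with probability $1-e^{-cd}$. So both inner products are at most $d^{-1/4}$ in absolute value, except with probability $Ce^{-c\sqrt d}$. By (\ref{eq:laplace}), $|\kappa_\ell|\le(2/\sqrt d)^{L/2}+Ce^{-c\sqrt d}\le e^{-cm}$.
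\end{proof}

\begin{lemma}\label{lem:couple}
The vectors $Ov$ and $\zeta$ can be coupled so that $\|Ov-\zeta\|\le16/(q\sqrt d)$ w.h.p.
\end{lemma}
\begin{proof}
Let $p$ be the density of $\|\zeta\|^2$. Its characteristic function is $\omega^{-N/2}$, whose modulus has integral at most $e^{-d}$ over $|t|>\pi/8$. By (\ref{eq:shell}) and Lemma \ref{lem:gen} with $u=0$,
\[
\Pr[\|v\|^2=j]=8p(j)+O(e^{-cm}),\qquad j\in N+8\Z.
\]
As $p$ is unimodal, $\sum_j|8p(j)-\int_j^{j+8}p|\le16\max p=o(1)$. Hence $\|v\|^2$ is within total variation distance $o(1)$ of $\|\zeta\|^2$ rounded down to $N+8\Z$. Couple the norms accordingly, and give $Ov$ and $\zeta$ the same uniform direction. Their distance is then at most $8/\|\zeta\|$ w.h.p.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:general}]
Consider a reference run in which each query is answered with its expectation averaged also over $O$, plus the same Gaussian noise. In that run the queries and the output are independent of $O$.

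Apply Lemma \ref{lem:blind} to $w\mapsto\E_y\phi_t(G(w,y),y)$. Along the reference run, the true and reference means differ by some $\Delta_t$ with $\E|\Delta_t|\le e^{-cm}$. Two Gaussians of variance $\sigma^2$ with these means are within total variation distance $|\Delta_t|/\sigma$. Coupling the runs step by step, they agree except with probability $Te^{-cm}/\sigma$. This is $o(1)$ for $c_0=c/2$.

So we may assume that $f$ is independent of $(Ov,y)$. Couple the test point with $\zeta$ by Lemma \ref{lem:couple}. W.h.p.\ the ball of radius $r+16\Lambda/(q\sqrt d)$ around $G(Ov,y)$ contains the ball of radius $r$ around $G(\zeta,y)$. The bound follows.
\end{proof}

\textbf{Remarks:} The proof also covers gradients averaged over $M\gg(T/\sigma)^2$ training samples, whether fresh or reused. The reference queries are independent of the samples, so $\E|\Delta_t|$ grows by at most $M^{-1/2}$.

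In (\ref{eq:model}), as in \cite{gao}, even the optimal radius is small compared with $\|x\|$. Theorem \ref{thm:general} also gives a nearly full gap when the two are comparable.

\begin{corollary}\label{cor:large}
Let $q=\ln d$, let $\mu\in\R^N$ have norm $\ln d$, and let $x=O_yv/q+y\mu$ with independent Haar matrices $O_{+1},O_{-1}$. Then $\|x\|=(1+o(1))\sqrt d$ w.h.p., and $\mathrm{sign}(\mu^Tx)$ has accuracy $1-o(1)$. A two-layer ReLU network of polynomial size has $\Acc(\sqrt N/(7\ln d))\to1$. Every gradient learner has $\Acc(1+\ln d)\le\frac12+o(1)$.
\end{corollary}
\begin{proof}
The first two claims follow from subgaussian concentration. For the last, condition on $U_y=O_yO_{+1}^T$ and apply Theorem \ref{thm:general} with $O=O_{+1}$ and $G(w,y)=U_yw/q+y\mu$. The Gaussian classes are $\N(\pm\mu,I)$, so $\mathrm{Opt}(\|\mu\|)=\frac12$.

For the network, let $F(x)=N^{-1}\sum_l\cos(\pi q[O_{+1}^T(x-\mu)]_l)$, which is $(\pi q/\sqrt N)$-Lipschitz. It equals $-1$ on class $+1$. On class $-1$ it is $o(1)$ w.h.p., by Lemma \ref{lem:couple} for the Haar matrix $O_{+1}^TO_{-1}$, which is independent of $O_{+1}$. Threshold $F$ at $-\frac12$, and approximate each cosine within $0.01$ by ReLUs on an interval of polynomial length. This works because $\pi/7+0.01<\frac12$.
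\end{proof}

\section{A small two-layer network is optimally robust}

We return to (\ref{eq:model}). No classifier has robust accuracy above $\frac12$ at radius $\|a\|=(1+o(1))\sqrt d$, because both $Bv+a$ and $Bv-a$ can be moved to $Bv$. A small network nearly attains this radius.

\begin{theorem}\label{thm:net}
Fix $\epsilon\in(0,1)$. W.h.p.\ over $A$, there is a two-layer ReLU network $F$ with $d^{O(1/\epsilon)}$ neurons such that $z_dF(Az+\e)>0$ for all $\|\e\|\le(1-\epsilon)\sqrt d$ and all $z\in\Z^{N}\times\{\pm1\}$ with $\|z\|\le qd$. In particular, $\Acc((1-\epsilon)\sqrt d)\to1$.
\end{theorem}

\textbf{Remarks:} The theorem includes all $2^d$ points of the binary model of \cite{gao}. The network has polynomially bounded weights and inverse-polynomial margin, so it can be described with polynomially many bits. Exhaustive minimization of the robust training error therefore learns such a classifier from polynomially many samples. The obstacle in Theorem \ref{thm:gd} is neither network size nor lack of data.

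\begin{proof}
We first show that the lattice $A\Z^d$ has few short vectors.

\begin{lemma}\label{lem:theta}
Let $t_0=8\ln d/d$. W.h.p., $\sum_{k\in\Z^d\setminus\{0\}}e^{-t_0\|Ak\|^2}=o(1)$, and $\|Ak\|\ge(2-o(1))\sqrt d$ for all $k\in\Z^d$ with $\|k\|\ge2$.
\end{lemma}
\begin{proof}
W.h.p.\ $s_1\ge1/d$. Then the terms with $\|k\|_\infty>d^3$ sum to at most $e^{-d^3/2}(1+\sqrt{2\pi d^3})^d\le e^{-d}$.

Let $S_J$ be the sum over $\|k\|_\infty\le d^3$ and $\|k\|^2\ge J$. With $\xi\sim\chi^2_d/d$, we have $\E S_J=\E\sum_kd^{-8\xi\|k\|^2}$ over the same range. We split according to $\xi$, using $\Pr[\xi\le s]\le(se^{1-s})^{d/2}$ for $s\le1$.
\begin{itemize}
\item At most $(2d+1)^j$ vectors have $\|k\|^2=j$. So $\xi>\frac12$ contributes at most $\sum_{j\ge J}(2d+1)^jd^{-4j}\le d^{-2J}$.
\item For $s\le\frac12$ and $\xi\in(s/2,s]$, the sum is at most $(1+(s\ln d)^{-1/2})^d$. This range contributes at most $(\sqrt{se^{1-s}}+\sqrt{e/\ln d})^d\le0.92^d$. We need $O(\ln d)$ such ranges to reach $\xi\le d^{-8}$.
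\item The range $\xi\le d^{-8}$ contributes at most $((2d^3+1)\sqrt e\,d^{-4})^d$.
\end{itemize}
Thus $\E S_J\le d^{-2J}+e^{-cd}$, and $J=1$ gives the first claim. For $J=17$, w.h.p.\ every term with $\|k\|^2\ge17$ is below $d^{-32}$, which means $\|Ak\|^2>4d$. Only polynomially many $k$ remain, and $\chi^2$ concentration handles them.
\end{proof}

Fix such an $A$ with $\|A\|\le3\sqrt d$. Put $t=2t_0/\epsilon$ and $\mathcal W=A^{-T}(\Z^d+\iota/4)$. Draw $w\in\mathcal W$ with probability proportional to $e^{-\pi^2\|w\|^2/t}$. Poisson summation gives
\[
\sum_{w\in\mathcal W}e^{-\pi^2\|w\|^2/t}\cos(2\pi w^T\e)=|\det A|\Big(\frac t\pi\Big)^{d/2}\Theta_t(\e),\qquad
\Theta_t(\e)=\sum_{k\in\Z^d}\cos\Big(\frac{\pi k_d}2\Big)e^{-t\|\e-Ak\|^2}.
\]
By Lemma \ref{lem:theta}, $\Theta_t(0)$ and $\Theta_{2t}(0)$ are $1+o(1)$. The negative terms of $\Theta_t(\e)$ have $k_d\equiv2\pmod4$, so $\|Ak\|\ge(2-o(1))\sqrt d$. For these $k$ and $\|\e\|\le(1-\epsilon)\sqrt d$, we get $\|\e-Ak\|^2\ge\|\e\|^2+\frac\epsilon2\|Ak\|^2$. Comparing with the term $k=0$,
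\[
\E\cos(2\pi w^T\e)\ge(1-o(1))e^{-t\|\e\|^2}\ge\eta/2,\qquad\eta=d^{-16/\epsilon}.
\]
The same identity gives $\E e^{\pi^2\|w\|^2/2t}\le2^{d/2+1}$. So $\|w\|\le\sqrt d$ with probability at least $1-e^{-d}$.

Draw $M=\lceil d^2/\eta^2\rceil$ independent copies $w_l$. W.h.p.\ they all have norm at most $\sqrt d$. Cover the ball of perturbations by a net of mesh $\eta/(16\pi\sqrt d)$ and size $e^{O(d\ln d/\epsilon)}$. Hoeffding's inequality on the net shows that w.h.p.\ $M^{-1}\sum_l\cos(2\pi w_l^T\e)\ge\eta/4$ on the whole ball.

Since $w_l^TAz\in\Z+z_d/4$, we have
\[
\frac{z_d}M\sum_l\sin\big(2\pi w_l^T(Az+\e)\big)=\frac1M\sum_l\cos(2\pi w_l^T\e)\ge\eta/4 .
\]
For $\|z\|\le qd$, we also have $|w_l^T(Az+\e)|\le4qd^2$. Replace each sine by a piecewise linear interpolant with error $\eta/8$ on that range. This takes $O(qd^2/\eta)$ ReLUs per sine.
\end{proof}

\section{Beyond gradient training: all efficient classifiers}\label{sec:lwe}

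Theorem \ref{thm:gd} does not cover noiseless or small-batch training. We now allow every efficient algorithm and give it the matrix $A$, from which it can generate its own data. A complexity assumption is unavoidable here, because the nearest data point can be found with an NP oracle.

Let $\chi$ be $\N(0,n)$ rounded to the nearest integer. The Learning With Errors (LWE) problem is to distinguish uniform samples from samples $(\alpha,\alpha^Ts_0+\varepsilon\bmod Q)$. Here $\alpha\in\Z_Q^n$ is uniform, $\varepsilon\sim\chi$, and $s_0\sim\chi^n$ is shared by all samples. The \emph{LWE assumption} says that for each $C$ and all large $n$, no circuit of size $n^C$ has advantage $\frac12$ for a prime $Q\in[n,n^C]$. It follows from the worst-case quantum hardness of approximate lattice problems \cite{regev,acps}. The \emph{subexponential} assumption replaces $n^C$ by $2^{n^\delta}$ for some fixed $\delta\in(0,1)$.

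A classifier of size $T$ is a randomized circuit with input $(A,x)$, so $T$ counts both training and inference. As in \cite{clwe,gvv}, reals are stored with polynomially many bits, and we suppress the exponentially small rounding errors.

\begin{theorem}\label{thm:lwe}
Consider the task (\ref{eq:model}).
\begin{enumerate}
\item[(i)] Under the LWE assumption, every classifier of polynomial size has $\Acc(d^\epsilon H)\le\frac12+o(1)$ for every fixed $\epsilon>0$.
\item[(ii)] Under the subexponential assumption, every classifier of size $T\ge d$ has $\Acc(C(\ln T)^{12/\delta}H)\le\frac12+o(1)$.
\item[(iii)] If $r\ll\min\{H,\sqrt d\}$, then a polynomial-time classifier has $\Acc(r)\to1$.
\end{enumerate}
\end{theorem}

\textbf{Remarks:} For $q\ge\sqrt d$, part (ii) says that the robust radius grows at most polylogarithmically with the total computation. In particular, the network of Theorem \ref{thm:net} cannot be found efficiently from $A$. The attack is efficient, ignores the classifier, and depends on the input only through its label.

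The attack first adds noise along the directions that $B$ shrinks most. This is cheap, and it makes the discreteness of $v$ computationally invisible. We call two distributions \emph{$n$-indistinguishable} if a circuit of size $T$ distinguishing them with constant advantage yields a circuit of size $T\,\mathrm{poly}(d)$ for LWE in dimension $n$, with a prime modulus $Q\in[d^6,2d^6]$. The first lemma is a version of the reduction in \cite{gvv}. We include a proof for our parameters.

\begin{lemma}\label{lem:clwe}
Let $\ln d\le n<K\le N$, $\tau_0^2K\ge n^4/54$ and $\beta_0\ge d^{-3}$. Let $V\in\R^{N\times K}$ and $g\in\R^N$ be standard Gaussian, and let $s\sim\N(0,\tau_0^2I_K)$. Then $(V,\,Vs+\beta_0g\bmod2)$ is $n$-indistinguishable from $(V,U)$, where $U$ is independent and uniform on $(\R/2\Z)^N$.
\end{lemma}
\begin{proof}
Take $N$ LWE samples $(X,\,b=Xs_0+\varepsilon\bmod Q)$. W.h.p.\ $\|s_0\|\le2n$. Draw $Y_{ij}\sim\N(0,n)$ conditioned on $Y_{ij}\bmod1\in[X_{ij}/Q,(X_{ij}+1)/Q)$. Since $\N(0,n)\bmod1$ is within $O(e^{-2\pi^2n})$ of uniform, $V_0=Y/\sqrt n$ is within total variation distance $o(1)$ of standard Gaussian.

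Put $s'=2\sqrt n\,s_0$. Then $2b/Q\equiv V_0s'+\Delta\pmod2$, where w.h.p.\ $\|\Delta\|\le2(\|\varepsilon\|+\sqrt N\|s_0\|_1)/Q\le8d^2/Q\ll\beta_0$. So $U_0=2b/Q+\beta_0g$ is within total variation distance $o(1)$ of $V_0s'+\beta_0g$ modulo $2$, jointly with $V_0$.

Suppose that we know $\|s'\|$, which is at most $4n^{3/2}$. Draw $\rho$ from the law of $\|s\|$. W.h.p.\ $\rho^2\ge n^4/108\ge\|s'\|^2$. Append $K-n$ fresh Gaussian columns to $V_0$, and add $\sqrt{\rho^2-\|s'\|^2}$ times the first of them to $U_0$. Then multiply the matrix on the right by a Haar orthogonal matrix. The new secret is uniform on the sphere of radius $\rho$ and independent of the matrix. So the result is within $o(1)$ of the first distribution.

If instead $b$ is uniform, then $U_0$ is within $o(1)$ of independent uniform, because $1/Q\ll\beta_0/\sqrt N$. The result is then within $o(1)$ of $(V,U)$, whatever value of $\|s'\|$ was used.

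Finally, try each of the $4n^2+1$ possible values of $\|s_0\|^2$. For each, estimate the acceptance probability of the distinguisher from $d$ independent instances. Answer ``LWE'' if some estimate differs from the acceptance probability on $(V,U)$ by half the advantage. By Hoeffding's inequality this is correct w.h.p.
\end{proof}

For $n\ge\ln d$, set $\tau^2=d/H=\min\{q^2,d\}$, $K=\lceil n^4H\rceil$ and $\beta=d^{-2}$. Let $E\subset\R^N$ be spanned by the right singular vectors of the $K$ smallest singular values of $B$, and let $P_E$ project onto it. Given $A$, draw
\[
u\sim\N(0,\Sigma),\qquad\Sigma=\tau^2P_E+\beta^2I_N .
\]

\begin{lemma}\label{lem:deq}
If $K\le N$, then $(A,v+u)$ and $(A,\zeta+u)$ are $n$-indistinguishable.
\end{lemma}
\begin{proof}
Let $p^2=q^2/2$, and let $\varphi_p$ be the density of $\N(0,p^2)$. For $\theta\in\R/2\Z$, let $\mathcal R(\theta)$ be the law on $\{j-\theta:j\text{ odd}\}$ with weights proportional to $\varphi_p$. Poisson summation gives $\sum_{j\text{ odd}}2\varphi_p(j-\theta)=1+O(e^{-q^2})$, uniformly in $\theta$. Up to total variation distance $O(e^{-q^2})$, this has two consequences.
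\begin{enumerate}
\item[(a)] If $\xi\sim\N(0,p^2)$ and $\Delta\sim\mathcal R(\xi)$, then $\xi+\Delta\sim D_q$.
\item[(b)] If $\theta$ is uniform and $\Delta\sim\mathcal R(\theta)$, then $\Delta\sim\N(0,p^2)$.
\end{enumerate}
We apply these coordinatewise, at a total cost of $o(1)$.

Let $\xi\sim\N(0,p^2I_N)$ and $w=\xi+u$. Given $A$, Gaussian conditioning gives $\xi=Ww+\xi'$, where $\xi'\sim\N(0,S)$ is independent of $w$, and
\[
W=p^2(p^2I+\Sigma)^{-1},\qquad S=(p^{-2}I+\Sigma^{-1})^{-1}\succeq\tfrac16(\tau^2P_E+\beta^2I).
\]
Given a pair $(A,\theta)$, draw $w\sim\N(0,p^2I+\Sigma)$ and $\Delta\sim\mathcal R(Ww+\theta)$, and output $(A,w+\Delta)$. If $\theta=\xi'\bmod2$, the output has the law of $(A,v+u)$, by (a). If $\theta$ is independent and uniform, it has the law of $(A,\zeta+u)$, by (b).

It remains to produce $(A,\theta)$ from an instance of Lemma \ref{lem:clwe}, with $\tau_0^2=\tau^2/(54d)$ and $\beta_0^2=\beta^2/6$. Draw a Gaussian matrix $[B_0,a]$, with subspace $E_0$. Draw $O$ uniformly among the orthogonal matrices taking the range of $V$ to $E_0$. The range of $V$ is uniform, so $O$ is Haar and independent of $[B_0,a]$. Hence $A=[B_0O,a]$ is Gaussian, and its subspace $E$ is the range of $V$.

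W.h.p.\ $\|V\|\le3\sqrt d$, and then $\tau_0^2VV^T+\beta_0^2I\preceq S$. Add independent Gaussian noise with covariance $S-\tau_0^2VV^T-\beta_0^2I$ to the second component of the instance. This turns $Vs+\beta_0g$ into $\xi'$, and it leaves a uniform vector uniform.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lwe}]
For (i), assume $\epsilon\le1$ and take $n=\lceil d^{\epsilon/7}\rceil$. For (ii), take $n=\lceil(\ln T)^{2/\delta}\rceil$. In each case the assumption excludes LWE circuits of size $T\,\mathrm{poly}(d)$ with $Q\le2d^6$. It suffices to prove $\Acc(Cn^6H)\le\frac12+o(1)$. If $K+1>d/2$, this radius exceeds $\|a\|$ w.h.p.\ and the claim is trivial.

Otherwise take $h$ from Lemma \ref{lem:h} with $k=K$, and use the perturbation
\[
\e=Bu-y(a-Bh),\qquad\text{so that}\qquad x+\e=B(v+u+yh).
\]
By interlacing, $B$ has norm at most $s_{K+1}$ on $E$. So by (\ref{eq:szarek}), w.h.p.,
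\[
\|\e\|\le2\tau\sqrt K\,s_{K+1}+6\beta d+C\sqrt K\le Cn^6H .
\]
By Lemma \ref{lem:deq}, the accuracy of the classifier changes by $o(1)$ when $v$ is replaced by $\zeta$. After this replacement, no classifier has accuracy above $\Phi(\|h\|/q)$. This is $\frac12+o(1)$, since $\|h\|/q\le\sqrt2/n^2$ w.h.p.

For (iii), if $H$ is bounded then $r\to0$, and the linear classifier of radius $R$ suffices. So assume $H\to\infty$, and choose $1+r\ll k\ll H$. Given $x'=Az+\e$, compute $\tilde z=(I-\Pi_k)A^{-1}x'$. W.h.p., for all $\|\e\|\le r$,
\[
\|\tilde z-z\|\le\|\Pi_kz\|+r/s_{k+1}=O_P(q\sqrt k)+O(r\sqrt d/k)=o(\sqrt d).
\]
Rounding $\tilde z$ to the nearest odd integers gives $\hat z$, which differs from $z$ in $o(d)$ coordinates. Now minimize $\|\Delta\|_1$ subject to $\|x'-A\hat z-A\Delta\|\le r$. We use the stable recovery theorem of \cite{crt}: w.h.p.\ over $A$, this convex program recovers every $cd$-sparse vector, under every noise vector of norm at most $r$, to within $Cr/\sqrt d$. Here the sparse vector is $z-\hat z$ and the error is $o(1)$. Rounding $\hat z+\Delta$ therefore returns $z$, and with it the label.
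\end{proof}

\section{Conclusion}

On a linearly separable Gaussian task with a large alphabet, the $\sqrt d$ gap between NN and optimal classifiers survives every choice of architecture and every noisy gradient method. Under LWE it survives every efficient algorithm, up to a factor $d^\epsilon$. Small optimally robust networks exist throughout, so the cause of the fragility is computational.

The unconditional results need gradient noise, and the results for general algorithms need LWE. The latent variables are discrete Gaussian, and we make no claim about natural images. It remains open whether, for $q\ll\sqrt d$, a polynomial-time learner that sees only samples can reach the radius achieved with knowledge of $A$.

\end{document}
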